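# How Fast Can FairALM's Dual Update Be? Fixed Step Sizes Need $\exp(\Theta((\log\log 1/\varepsilon)^2))$ Rounds for One Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair classifiers are often trained by alternating a best response with an update of a Lagrange multiplier. FairALM uses one multiplier and step sizes fixed in advance, and reports the rate $O(\log^2T/T)$ for a proximal Lagrangian. We ask what the same update can achieve for the constrained problem itself, under the best fixed schedule. We assume one constraint, exact best responses and no projection, and allow the output to be any mixture of the classifiers played. Nonnegative, nonincreasing schedules cannot beat order $1/T$. We construct a non-monotone schedule that converges faster than every polynomial: it reaches excess error and disparity $\varepsilon$ in $\exp(O((\log\log1/\varepsilon)^2))$ rounds. We then prove that every deterministic fixed schedule needs $\exp(\Omega((\log\log1/\varepsilon)^2))$ rounds, even with negative or arbitrarily long steps. The same bounds hold for the best iterate of the unprojected subgradient method on Lipschitz convex functions of one variable.

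## 1. Introduction

A common way to impose a fairness constraint is to put a price on its violation. A learner minimizes error plus the priced disparity, the price is adjusted, and the process repeats. Each round trains a model, so the number of rounds matters. The reduction of Agarwal et al. [1] has rate $O(1/\sqrt T)$. Lokhande, Akash, Ravi and Singh [11] proposed FairALM, which moves a scalar price by $\eta/t$ times the current disparity. They state an $O(\log^2T/T)$ saddle-point bound for a Lagrangian with an added proximal term.

**What limits such an update?** The price moves by a fixed number times an unknown disparity. A step long enough to make progress when the disparity is tiny will overshoot badly when it is large. The magnitude of the disparity can also change at every scale of distance from the optimal price. One schedule has to cope with all these changes without observing any of them.

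**Some known strategies for choosing step sizes.** The update is a subgradient method, and earlier work falls into three groups.

The *first* uses constant or decaying steps on Lipschitz convex functions. The rate $1/\sqrt T$ is optimal in high dimension [13], and a linearly decaying schedule attains it at the last iterate [16]. For constant steps, it is also the optimal last-iterate rate in every fixed dimension, including dimension one [4, 10].

The *second* uses fixed non-monotone schedules on smooth functions. Fractal schedules [2] treat quadratics, and the silver schedule [3] improves the polynomial rate on smooth convex functions. Ma and Chen [12] prove a polynomial last-iterate lower bound for nonnegative fixed schedules in high dimension.

The *third* adapts to the feedback, for example by normalizing the subgradient [9]. In one dimension, bisection needs only $O(\log1/\varepsilon)$ rounds.

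To our knowledge, no guarantee better than order $1/\sqrt T$ was known for a fixed schedule on all univariate Lipschitz convex functions. Nor was any lower bound known that separates the best iterate of every such schedule from bisection.

**Scope and contributions.** We keep FairALM's update and change only its step sizes and its final mixing weights. With one constraint, exact best responses and no projection, the optimal worst-case accuracy of a deterministic fixed schedule after $T$ rounds is
$$
\exp\Big(-\exp\big(\Theta(\sqrt{\log T})\big)\Big).
$$
Theorem 4 gives an explicit schedule, and Theorem 7 gives the lower bound. Fixed step sizes therefore beat every rate $T^{-c}$, but cannot attain $\exp(-T^c)$ for any $c>0$. This measures what a fixed schedule can do. It does not give a faster method than bisection.

The construction borrows two combinatorial objects: the Calkin–Wilf tree [5], and the "half, full, half" recursion for universal trees [6, 8], which Parys [15] used for parity games. The counting in the lower bound is inspired by the signature argument of Pach, Solymosi and Tardos [14]. Everything we need is proved here.

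## 2. A Primer on Best-Response Dual Ascent

**Basic notation.** Logarithms are in base 2 unless indicated otherwise. An *instance* is a finite class $\mathcal H$ in which each classifier $h$ has an error $e_h\in[0,1]$ and a signed disparity $d_h\in[-1,1]$. For equality of opportunity, $d_h$ is the difference between the false negative rates of two groups. A mixture $q$ has error $e(q)=\sum_hq_he_h$ and disparity $d(q)=\sum_hq_hd_h$. We assume that some mixture has zero disparity, and put
$$
\mathrm{OPT}=\min\{e(q):d(q)=0\},\qquad \operatorname{gap}(q)=\max\{e(q)-\mathrm{OPT},\,|d(q)|\}.
$$

A *schedule* is a deterministic list $\alpha_1,\dots,\alpha_{T-1}$ that does not depend on the instance. Starting from $\lambda_1=0$, it generates
$$
h_t\in\operatorname*{argmin}_{h\in\mathcal H}\,(e_h+\lambda_td_h),\qquad \lambda_{t+1}=\lambda_t+\alpha_td_{h_t}. \tag{1}
$$
Ties are broken arbitrarily. Algorithm 1 of [11], with rounds numbered from 1, is the case $\alpha_t=\eta/t$. Write $e_t=e_{h_t}$ and $d_t=d_{h_t}$. Comparing $h_t$ with an optimal mixture, and with $h_s$, gives
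$$
e_t+\lambda_td_t\le\mathrm{OPT},\qquad(\lambda_t-\lambda_s)(d_t-d_s)\le0. \tag{2}
$$

**Realizing examples.** We specify classifiers by pairs $(e,d)\in[\frac14,\frac34]\times[-1,1]$. All such pairs occur under equality of opportunity on one distribution. Let the label and the group be independent fair bits, and let the features be these bits and an independent uniform number. A classifier can then have false negative rates $(1\pm d)/2$ in the two groups and false positive rate $2e-\frac12$ in both.

### 2.1 The update seen as a subgradient method

A *monotone run* of a schedule is a real sequence $(x_t,g_t)_{t\le T}$ with
$$
x_{t+1}=x_t-\alpha_tg_t,\quad |x_1|\le1,\quad |g_t|\le1,\quad x_tg_t\ge0,\quad (x_t-x_s)(g_t-g_s)\ge0.
$$
The subgradient method on a convex 1-Lipschitz $f:\mathbb R\to\mathbb R$ with minimizer $0$, started in $[-1,1]$, produces such a run. In that case $f(x_t)-f(0)\le x_tg_t$. In (1), $x_t$ will be a shifted and rescaled multiplier, and $g_t=-d_t$.

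## 3. How far do the usual choices go?

Three small examples show why both the schedule and the weights have to change.

**Observation 1.**

(a) For $T\ge16$ and $\alpha_t=1/(Tt)$, there is an instance on which every mixture of $h_1,\dots,h_T$ has disparity $1$.

(b) For every nonnegative, nonincreasing schedule, there is an instance on which every such mixture has gap at least $1/(32T)$.

(c) For every $T$, there is an instance on which every uniform average of $T$ classifiers has gap at least $1/(2T)$.

Part (a) uses $\eta=1/T$, the choice for which [11] states its fast rate. That bound concerns the proximal Lagrangian, and so does not bound the gap. By (b) and (c), decaying steps and uniform weights each rule out a rate better than $1/T$. We choose the weights after the run, as in the shrinking step of Cotter et al. [7].

## 4. A Fixed Schedule with Superpolynomial Convergence

For a list $W$, let $cW$ denote the list with its entries multiplied by $c$, and let $W^4$ denote four copies of $W$. Commas denote concatenation. Fix an integer $N\ge1$.

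**Preparing a long step.** A long step is dangerous if the iterate is on the steep side of the optimum. To move it away from there, define for $i,j\ge1$
$$
C(i,j)=C(i,i+j),\ \ 2^{1-i-j},\ \ C(i+j,j),
$$
with $C(i,j)$ empty if $\max(i,j)\ge N$. Let $M$ be the concatenation of the *phases*
$$
\big(C(j,j),\ 2^{1-j}\big)^4,\qquad j=N,N-1,\dots,1.
$$
The last entry of $M$ is $1$. We call $2^aM$ a *block*.

**Ordering the long steps.** The right step size changes with the distance to the optimum in an unknown way. To cover all possibilities, let $U(a,0)$ be empty and put
$$
U(a,m)=U(a,\lfloor m/2\rfloor),\ \ (2^aM)^4,\ \ U(a-1,m-1),\ \ U(a,\lfloor m/2\rfloor).
$$

> **Algorithm 1.** Dual ascent with a universal schedule
>
> 1. *Input:* accuracy $\varepsilon\in(0,1)$.
> 2. Set $n=\lceil\log(10/\varepsilon^4)\rceil$ and $N=2n$.
> 3. Run (1) with the schedule $(2/\varepsilon)\,U(n-2,2n)$.
> 4. *Output:* a mixture $q$ of at most two played classifiers that minimizes $e(q)$ subject to $|d(q)|\le\varepsilon$.

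### 4.1 Convergence Analysis

All proofs are in the Appendix. The first lemma is stated in rescaled coordinates.

**Lemma 2.** Let $u_{t+1}=u_t-\beta_tv_t$, where $\beta_1,\beta_2,\dots$ is the list $M$. Suppose that, for all $s,t$,
$$
u_tv_t>0,\quad(u_t-u_s)(v_t-v_s)\ge0,\quad|u_t|>2^{-N},\quad|v_t|\le2^{N-1},
$$
and that $|v_t|\le\frac12$ whenever $-1\le u_t<0$. If $|u_1|\le2$, then $\beta_t|v_t|\le1$ at every step. The list $M$ has $O(N^3)$ entries.

So one flat side is enough to keep every move short, even if the other side is exponentially steeper.

**Lemma 3.** Let $n\ge2$ and $N=2n$. The schedule $U(n-2,2n)$ has at most $2^{\frac12\log^2n+O(\log n)}$ entries. Every monotone run of it has an iterate with $x_tg_t\le2^{-n}$.

Converting this iterate into a fair mixture gives the first main result.

**Theorem 4.** On every instance and under any tie-breaking, Algorithm 1 returns $q$ with $\operatorname{gap}(q)\le\varepsilon$. As $\varepsilon\to0$, it uses at most $2^{\ell^2/2+O(\ell)}$ rounds, where $\ell=\log\log(1/\varepsilon)$.

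The bound does not depend on $|\mathcal H|$ or on the size of an optimal multiplier.

## 5. Can a fixed schedule do much better?

The hard instance is a sequence of plateaus of the derivative. Each can be passed only by a step of about the right size, and a much longer step undoes earlier progress. We first express these two requirements as conditions on words.

**Patterns.** A *level-0 pattern* with *base* $b\in\mathbb Z$ is the one-term sequence $(b)$. For $k\ge1$, put $j=\lfloor3k/4\rfloor$ and $R_k=\lceil8^{k-1-j}/4\rceil$. A *level-$k$ pattern* with base $b$ is a concatenation $I=ABA$, where $A$ and $B$ are level-$(k-1)$ patterns with bases
$$
b\quad\text{and}\quad b+8^{k-1}+4p\cdot8^j,\qquad p\in\{0,\dots,R_k-1\}.
$$
For each $i\le k$, the pattern thus splits into $3^{k-i}$ consecutive level-$i$ *parts*. The *shape* of a pattern is the pattern minus its base. In a *random* pattern, $p$ is uniform, and the shapes of $A$ and $B$ are random and independent of each other and of $p$.

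**Clearing a pattern.** Words have letters in $\mathbb Z\cup\{-\infty\}$, and a *factor* is a contiguous subword. Let $P(w,I)$ be the largest number of disjoint factors of $w$ that *clear* $I$, where clearing is defined by induction on the level. A word clears $(b)$ if it contains the letter $b$. A word $w$ clears a level-$k$ pattern $I=ABA$ if both of the following hold, with $j=\lfloor3k/4\rfloor$.

- **(C1)** $w$ is a concatenation of three words that contain factors clearing $A$, $B$ and $A$, respectively.
- **(C2)** The number of letters of $w$ greater than $\max I+2\cdot8^j$ is at most $\sum_JP(w,J)$, where $J$ ranges over the $3^{k-j}$ level-$j$ parts of $I$.

**Lemma 5.** Let $I$ be a random level-$k$ pattern with base $b$, and let $F_k=3^k2^{(k/40)^2-1}$. If a fixed word $w$ has $W$ letters in $[b,b+8^k)$, then $\mathbb E\,P(w,I)\le W/F_k$.

In particular, for a word shorter than $F_k$ there is a level-$k$ pattern that none of its factors clears.

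**From patterns to functions.** Let $T\ge3$ and $K=3T$. Let $I=(a_1,\dots,a_m)$ be a level-$k$ pattern with base $0$. Put $X_1=Y_1=\frac14$ and
$$
X_{r+1}=X_rK^{-1-(a_r-a_{r+1})_+},\qquad Y_{r+1}=Y_rK^{-1-(a_{r+1}-a_r)_+}. \tag{3}
$$
Then $X_r/Y_r=K^{a_r}$. Set $\rho=X_m/8$ and $\kappa=Y_m/(32T^2)$. Let $g$ be the odd continuous function with
$$
g(x)=\kappa x\ \text{ on }[0,2\rho],\qquad g=Y_r\ \text{ on }[X_r/2,2X_r],\qquad g=\tfrac14\ \text{ on }[\tfrac12,\infty),
$$
that is affine on the gaps between these intervals. It is nondecreasing, so $f(x)=\int_0^xg$ is convex, with minimum $f(0)=0$.

The *word of a schedule* has letters $w_t=\lfloor\log_K(T\alpha_t)\rfloor$ for $\alpha_t>0$, and $w_t=-\infty$ otherwise.

**Lemma 6.** Suppose that no factor of the word of $\alpha_1,\dots,\alpha_{T-1}$ clears $I$. Then for some $|x_1|\le\frac12$, the iterates $x_{t+1}=x_t-\alpha_tg(x_t)$ satisfy $|x_t|\ge\rho$ for all $t\le T$.

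Together, the two lemmas give the lower bound.

**Theorem 7.** There is an absolute constant $c_0$ such that, for every $T\ge3$ and every schedule of real numbers $\alpha_1,\dots,\alpha_{T-1}$, the following hold with $\delta_T=\exp\big(-2^{c_0\sqrt{\log T}}\big)$.

(a) There is an instance with at most $T+1$ classifiers on which every best response in (1) is unique and every mixture of $h_1,\dots,h_T$ has gap at least $\delta_T$.

(b) There is a differentiable, convex, 1-Lipschitz $f:\mathbb R\to\mathbb R$ with minimizer $0$, and a start $|x_1|\le1$, for which the gradient iterates satisfy $\min_{t\le T}f(x_t)-f(0)\ge\delta_T$.

Combining this with Lemma 3 and Theorem 4 determines the number of rounds.

**Corollary 8.** As $\varepsilon\to0$, the least number of rounds in which a deterministic fixed schedule for (1) guarantees a mixture of played classifiers with gap at most $\varepsilon$ is $\exp(\Theta((\log\log1/\varepsilon)^2))$. The same holds for best-iterate error $\varepsilon$ in the unprojected subgradient method on convex 1-Lipschitz functions on $\mathbb R$, started within distance 1 of a minimizer.

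## 6. Conclusion

With one constraint, exact best responses and weights chosen after the run, FairALM's update can converge faster than any polynomial. No deterministic fixed schedule makes it converge at a stretched-exponential rate. The two bounds agree up to the constant multiplying $(\log\log1/\varepsilon)^2$, which we have not determined. The lower bound does not cover randomized schedules or projected updates. The upper bound does not cover several constraints or the inexact primal steps used for deep networks.

## 7. Appendix

### 7.1 Proofs for the small examples

**Proof of Observation 1.** (a) Take the classifiers $(\frac14,1)$ and $(\frac12,0)$. Since $\lambda_t\le(1+\ln T)/T<\frac14$, the first is always played.

(b) Let $\theta=1/(4T)$. If $\alpha_1\le1$, take $(\frac12-\theta,\theta)$ and $(\frac12,0)$. Then $\lambda_t\le\frac14$, so only the first is played, and the gap is at least $\theta$.

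If $\alpha_1>1$, take $(\frac14,1)$, $(\frac12+\frac\theta2,-\theta)$ and $(\frac12,0)$. The first is played in round 1. Afterwards $\lambda_t\ge\alpha_1(1-T\theta)\ge\frac34$, and the second is played. Both satisfy $e+d/3\ge\frac12+\theta/6$. Since $\mathrm{OPT}\le\frac12$, every mixture of them has gap at least $\theta/8$.

(c) Take $(\frac12,\frac1{2T})$ and $(\frac12,-1)$. The average disparity is $\frac1{2T}$ if the second is never used, and at most $-\frac1{2T}$ otherwise. ∎

### 7.2 Proofs for the upper bound

**Proof of Lemma 2.** Call a step *safe* if $\beta|v|\le1$. A safe step does one of two things.

- It keeps the sign of $u$. Then $|u|$ decreases by $\beta|v|>0$, and $|v|$ does not increase.
- It changes the sign of $u$. Then it lands in $[-1,\beta/2]$. Indeed, a safe step from the positive side lands above $-1$. A safe step that crosses from the negative side starts in $[-1,0)$, where $|v|\le\frac12$.

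In particular, a safe step with $\beta\le1$ does not increase $\max(|u|,1)$. For $i,j\ge1$, consider the property
$$
Q(i,j):\qquad|v|\le2^{j-1}\quad\text{or}\quad0<u\le2^{-i}.
$$
The two cases above give the following fact.

> $(*)$ A safe step with $\beta\le2^{1-i}$ preserves $Q(i,j)$. If it changes the sign of $u$, then $Q(i,j)$ holds after it.

**1. If $Q(i,j)$ holds when $C(i,j)$ starts, then all its steps are safe, and it ends with $|v|\le2^{j-1}$.**

We use induction along the recursion. If $j\ge N$, the conclusion holds by assumption. If $i\ge N$, the second alternative in $Q(i,j)$ is impossible, so the conclusion holds again.

Otherwise, note that all entries of $C(i,j)$ are at most $2^{1-i-j}$. Since $Q(i,j)$ implies $Q(i,i+j)$, the list $C(i,i+j)$ is safe and ends with $|v|\le2^{i+j-1}$. By $(*)$, it preserves $Q(i,j)$. The middle step $\beta=2^{1-i-j}$ is therefore safe.

If $|v|>2^{j-1}$ before that step, then $0<u\le2^{-i}<\beta v$, and the sign changes. If not, $Q(i+j,j)$ already holds. In both cases $(*)$ gives $Q(i+j,j)$ after the step. The induction hypothesis for $C(i+j,j)$ finishes the argument.

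**2. Phase $j$ starts with $Q(j,j)$ and is safe.**

The property $Q(N,N)$ always holds. Suppose that phase $j$ starts with $Q(j,j)$. By Step 1, $C(j,j)$ is safe and makes the following step $2^{1-j}$ safe. By $(*)$, $Q(j,j)$ persists, so all four repetitions are safe.

Now let $j\ge2$. If some step in the phase changes the sign of $u$, then $Q(j-1,j-1)$ holds from then until the end of the phase, by $(*)$. Otherwise $|v|$ is nonincreasing during the phase, and the total movement is less than 2, because $|u|\le2$ at its start. The final value of $v$ then satisfies $4\cdot2^{1-j}|v|<2$. This also gives $Q(j-1,j-1)$.

**3. Length.** In the recursion for $C$, a pair determines its parent, by subtracting the smaller coordinate from the larger. It also determines which child it is. So no pair occurs twice, and $C(i,j)$ has at most $N^2$ entries. Hence $M$ has at most $4N(N^2+1)$ entries. ∎

**Proof of Lemma 3.** Suppose that a monotone run has $x_tg_t>2^{-n}$ for all $t$. Then always $|x_t|>2^{-n}$, and $|g_t|>2^{-n}$ whenever $|x_t|\le1$. Say that the run is *at depth $k$* when $|x|\le2^{-k}$. We attach a step size to each depth, describe the effect of one block, and show that the run reaches depth $n$. This is a contradiction.

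**1. Heights.** For $k\in\mathbb Z$, let
$$
\sigma_k=\max\Big\{2^{-n},\ \min\{|g_t|:|x_t|>2^{-k}\}\Big\},
$$
where an empty minimum is 1. Let the *height* $a_k$ be the largest integer with $2^{a_k}\sigma_k\le2^{-k-1}$. The numbers $\sigma_k\in[2^{-n},1]$ are nonincreasing in $k$. Hence
$$
-k-1\le a_k\le n-k-1,\qquad a_{k+1}\ge a_k-1. \tag{4}
$$
Let $k_0$ be the largest $k$ with $a_k\ge n-1$. By (4), $-n\le k_0\le0$, $a_{k_0+1}=n-2$, and all later heights are at most $n-2$. For $k_0<k\le n$ we have two facts.

(i) On at least one side of 0, all iterates with $|x|\le2^{-k}$ have $|g|\le\sigma_k$. By monotonicity, the side of an iterate attaining the inner minimum will do. If there is no such iterate, either side will do.

(ii) All iterates with $2^{-k}<|x|\le2^{1-k}$ have $|g|\ge\sigma_k$. For $k\ge1$, this follows from $|g|>2^{-n}$. For $k\le0$, the equality $\sigma_k=2^{-n}$ would give $a_k\ge n-1$, so $\sigma_k$ equals the inner minimum.

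**2. One block.** Let $k_0<k\le n$ and $a\le a_k$, and start the block $2^aM$ at depth $k-1$. Put $u=2^kx$ and $v=2^{a+k}g$. Then $|u|>2^{-N}$ and $|v|\le2^{N-1}$. By (i), Lemma 2 applies, after a reflection if necessary. So $\max(|u|,1)$ never increases during the block. This proves the first of two rules.

- **(R1)** If $a\le a_k$, the block $2^aM$ preserves depth $k-1$, and it preserves depth $k$.
- **(R2)** If $a=a_k$, then $(2^aM)^4$ takes depth $k-1$ to depth $k$.

If (R2) failed, we would have $1<|u|\le2$ throughout, so the sign would never change. By (ii) and the maximality of $a_k$, the last step of each block would decrease $|u|$ by at least $2^{a_k+k}\sigma_k>\frac14$. Four such decreases are impossible.

**3. The whole schedule.** We prove the following claim by induction on $m$.

> Let $k_0\le p\le r\le n$ and $r-p\le m$. If $r>p$, assume that $a_{p+1}=a$ and that $a_{p+2},\dots,a_r\le a$. If $U(a,m)$ starts at depth $p$, then the run is at depth $r$ at its start or at the end of one of its blocks.

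The case $r=p$ is trivial. Otherwise, split $p+1,\dots,r$ into pieces, starting a new piece at each index of height $a$. Choose a piece with at most $\lfloor m/2\rfloor$ indices before it and at most $\lfloor m/2\rfloor$ after it. All blocks of $U(a,m)$ have exponent at most $a$. So by (R1), a depth $k-1$ with $a_k=a$ is never lost once it is reached.

By induction, the first copy of $U(a,\lfloor m/2\rfloor)$ passes the indices before the chosen piece, and this progress is kept. By (R2), $(2^aM)^4$ passes the first index of the piece. The rest of the piece, if nonempty, has at most $m-1$ indices. Their heights are at most $a-1$, and the first equals $a-1$ by (4). So $U(a-1,m-1)$ passes them. If $r$ has not yet been reached, the next index has height $a$, and the progress is again kept. The last copy of $U(a,\lfloor m/2\rfloor)$ passes the remaining pieces. This proves the claim.

The run starts at depth $0$, hence at depth $k_0$. The claim with $(p,r,a,m)=(k_0,n,n-2,2n)$ gives the contradiction.

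**4. Length.** Let $H(m)$ be 2 plus the number of blocks in $U(a,m)$. Then $H(0)=2$ and $H(m)=H(m-1)+2H(\lfloor m/2\rfloor)$. Thus $H(m)\le3mH(\lfloor m/2\rfloor)$, and so $H(2^j)\le2\cdot3^{j+1}2^{j(j+1)/2}$. Take $j=\lceil\log2n\rceil$ and multiply by the block length $O(n^3)$. ∎

**Proof of Theorem 4.** The number of rounds follows from Lemma 3, since $\log n=\ell+O(1)$. It remains to find a mixture of at most two played classifiers with gap at most $\varepsilon$. Suppose that there is none. By symmetry, assume $d_1\ge0$.

If $\lambda_t\ge0$ and $d_t\ge0$, then (2) gives $e_t\le\mathrm{OPT}$ and $\lambda_td_t\le1$. The first inequality forces $d_t>\varepsilon$, and the second then gives $\lambda_t<1/\varepsilon$. Hence
$$
\lambda^+:=\max\{\lambda_t:d_t\ge0\}\in[0,1/\varepsilon).
$$

If $d_s<0$, then $\lambda_s\ge\lambda^+$ by (2). Suppose that also $\lambda_s\le\lambda^++\varepsilon$. Then $e_s+\lambda^+d_s\le\mathrm{OPT}+\varepsilon$. Mix $h_s$ with the classifier that defines $\lambda^+$ so that $d(q)=0$. This gives $e(q)=e(q)+\lambda^+d(q)\le\mathrm{OPT}+\varepsilon$, which we have excluded. So $d_s<0$ implies $\lambda_s>\lambda^++\varepsilon$.

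Put $z=\lambda^++\varepsilon/2\le2/\varepsilon$. Then $|\lambda_t-z|\ge\varepsilon/2$ for all $t$, and
$$
x_t=\tfrac\varepsilon2(\lambda_t-z),\qquad g_t=-d_t
$$
is a monotone run of $U(n-2,2n)$. By Lemma 3, some $t$ has $0\le(z-\lambda_t)d_t\le\varepsilon^3/5$. Therefore $|d_t|\le2\varepsilon^2/5$, and by (2),
$$
e_t-\mathrm{OPT}\le(z-\lambda_t)d_t+z|d_t|\le\varepsilon^3/5+4\varepsilon/5\le\varepsilon.
$$
So $h_t$ has gap at most $\varepsilon$, a contradiction. ∎

### 7.3 Proofs for the lower bound

We first record four properties of a level-$k$ pattern with base $b$. Each follows by induction on $k$, because the bases of $A$ and $B$ differ by a number in $[8^{k-1},2\cdot8^{k-1})$.

- **(P1)** Its first entry, last entry and minimum equal $b$. Its length plus its total variation $\sum_r|a_{r+1}-a_r|$ is at most $8^k$.
- **(P2)** Its entries lie in $[b,b+8^k)$. This interval contains $[b',b'+8^i)$ for every level-$i$ part with base $b'$.
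- **(P3)** Its maximum is its central entry.
- **(P4)** If it is random, then each part, conditioned on its base, is a random pattern of its level.

**Proof of Lemma 5.** By (C1), a word that clears $I$ contains $I$ as a subsequence. So $P(w,I)\le W/3^k$, which settles $k\le40$.

Let $k>40$ and use induction. Write $I=ABA$ and $j=\lfloor3k/4\rfloor$, and let $G$ be the central level-$j$ part. Its base has the form $b_p=b_0+4p\cdot8^j$, where $b_0$ does not depend on $p$. The pair $(A,b_0)$, the number $p$ and the shape of $G$ are independent.

Take a largest family of disjoint factors that clear $I$. Call a member *heavy* if it has at least $F_j$ letters that are $\ge b_{p+1}$, and *light* otherwise. We count the two kinds separately.

**1. Heavy factors.** By (P2) and (P3), $b_{p+1}>\max I+2\cdot8^j$. By (C2) and disjointness, the number of heavy factors is at most $\sum_JP(w,J)/F_j$, summed over the level-$j$ parts. By (P2), (P4) and induction,
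$$
\mathbb E[\#\text{heavy}]\le3^{k-j}W/F_j^2. \tag{5}
$$

**2. Light factors.** Condition on $(A,b_0)$. Cut $w$ from the left into *epochs*. Each epoch is the shortest prefix of the remaining word that contains a factor clearing $A$. Ignore what is left at the end. There are at most $P(w,A)$ epochs, and every factor that clears $A$ contains the last letter of some epoch.

Split a light factor into three words as in (C1). The first and the third each contain the last letter of an epoch. So the light factor contains a run of whole epochs that covers its middle word. Call this run its *core*. By repeated use of (C1), the core contains a factor clearing $G$. Different light factors have disjoint cores.

For an epoch $E$, let $\nu_E(p)$ be its number of letters that are $\ge b_p$. This is nonincreasing in $p$. Call $E$

- *free* for $p$ if $\nu_E(p)<F_j$;
- *critical* for $p$ if $\nu_E(p+1)<F_j\le\nu_E(p)$.

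Every epoch in a core has $\nu_E(p+1)<F_j$, so it is free or critical. Thus
$$
\#\text{light}\le\#\{E\text{ critical for }p\}+\sum_\pi P(\pi,G),
$$
where $\pi$ ranges over the maximal runs of epochs that are free for $p$. These runs do not depend on the shape of $G$. By induction, the expectation of the right side over that shape is at most
$$
\#\{E\text{ critical for }p\}+\frac1{F_j}\sum_{E\text{ free for }p}\big(\nu_E(p)-\nu_E(p+1)\big).
$$
Now sum over the $R_k$ values of $p$. Each epoch is critical at most once, and its terms in the last sum telescope to less than $F_j$. So each epoch contributes at most 2. Averaging over $p$ and then over $(A,b_0)$ gives
$$
\mathbb E[\#\text{light}]\le\frac{2\,\mathbb E\,P(w,A)}{R_k}\le\frac{2W}{R_kF_{k-1}}. \tag{6}
$$

**3. Closing the induction.** For $k>40$ we have $0.73k\le j\le0.75k$. Hence $3j-2k\ge2$ and $2j^2\ge k^2$, and
$$
\frac{F_j^2}{3^{k-j}F_k}=3^{3j-2k}\,2^{(2j^2-k^2)/1600-1}\ge2,
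\qquad
R_k\ge2^{3k/4-5}\ge2^{4+k/800}\ge\frac{4F_k}{F_{k-1}}.
$$
So the bounds (5) and (6) are each at most $W/(2F_k)$. ∎

**Proof of Lemma 6.** Put $\phi_t(x)=|x-\alpha_tg(x)|$. Since $g$ is odd, $|x_{t+1}|=\phi_t(|x_t|)$. A *radius sequence* starts at some time with the value $\frac12=2X_1$ and follows
$$
D_{t+1}=\max\{\phi_t(x):X_m/2\le x\le D_t\}
$$
for as long as $t<T$ and $D_t\ge X_m$. Steps 1–3 show that a radius sequence never falls below $X_m$. Step 4 extracts a trajectory that stays away from 0 at all times.

If $D_t\ge X_r$, then evaluating $\phi_t$ on the $r$-th plateau gives
$$
D_{t+1}\ge\min(D_t,2X_r)-\alpha_tY_r, \tag{7}
$$
$$
D_{t+1}\ge\alpha_tY_r-X_r, \tag{8}
$$
$$
D_{t+1}\ge\tfrac12\big(\phi_t(X_r/2)+\phi_t(X_r)\big)\ge X_r/4. \tag{9}
$$
For $r<m$ we have $X_r/4\ge2X_{r+1}$, since $K\ge9$.

Let $J=(a_r,\dots,a_{r'})$ be a part of $I$, of any level. A *descent through $J$* is a time interval $[s,s']$ with
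$$
D_s\ge2X_r,\qquad D_{s'}<X_{r'},\qquad X_{r'}\le D_t<2X_r\ \text{ for }s<t<s'.
$$
Any interval that satisfies the first two conditions contains a descent. We show, by induction on the level of $J$, that the word $w_s\cdots w_{s'-1}$ of a descent clears $J$.

**1. Level 0.** The quantity $\min(D_t,2X_r)$ drops by more than $X_r$ in fewer than $T$ steps. By (7), some step has $\alpha_tY_r>X_r/T$. By (8) and $D_{t+1}<2X_r$, it also has $\alpha_tY_r<3X_r$. So $K^{a_r}<T\alpha_t<K^{a_r+1}$, which means that $w_t=a_r$.

**2. Condition (C1).** Let $J=ABA$. Cut the descent at the first time the radius falls below $X_y$, where $y$ is the last index of the first $A$. Cut it again in the same way at the last index of $B$. By (9), the radius at each cut is still at least $2X_{y+1}$. The three resulting intervals therefore contain descents through $A$, $B$ and $A$. By induction, (C1) holds.

**3. Condition (C2).** Let $J$ have level $k'\ge1$. Put $j=\lfloor3k'/4\rfloor$, and let $J_1,J_2,\dots$ be the level-$j$ parts of $J$. Consider $t\in[s,s')$ with $w_t>\max J+2\cdot8^j$. Then
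$$
\alpha_t\ge3K^{\max J+2\cdot8^j}.
$$
Let $y$ be the first index of $J$ with $X_y\le D_t$, and let $J_i$ contain it. Let $z$ be the first index of $J_{\max(i-1,1)}$. We have
$$
\frac{X_z}{Y_y}=K^{a_y}\frac{X_z}{X_y}=K^{a_z}\frac{Y_z}{Y_y}.
$$
By (3), $\log_K(X_z/X_y)$ is $y-z$ plus the total decrease of the pattern between $z$ and $y$. Likewise, $\log_K(Y_z/Y_y)$ is $y-z$ plus the total increase. This range contains at most one junction between level-$j$ parts, and the jump there contributes to only one of the two totals. By (P1), one of the two logarithms is therefore at most $2\cdot8^j$. Hence $\alpha_tY_y\ge3X_z$, and (8) gives $D_{t+1}\ge2X_z$.

In a descent, $D_{t+1}<2X_r$. So $z\ne r$, and $i\ge3$. Let $z'$ be the last index of $J_{i-1}$. By the choice of $y$,
$$
D_t<X_{z'}\quad\text{and}\quad D_{t+1}\ge2X_z.
$$
Charge $t$ to $J_{i-1}$. There is a descent through $J_{i-1}$ between $t+1$ and the next time charged to it, or between $t+1$ and $s'$ if there is no such time. The words of these descents are disjoint, and they clear $J_{i-1}$ by induction. So $J_{i-1}$ is charged at most $P(w_s\cdots w_{s'-1},J_{i-1})$ times. This proves (C2).

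No factor of $w$ clears $I$, so there is no descent through $I$. Hence every radius sequence stays at or above $X_m$ until time $T$.

**4. A surviving trajectory.** Let $S_1=[\rho,\frac12]$ and $S_{t+1}=\phi_t(S_t)\cap[\rho,\infty)$. It suffices to show that $S_T$ is nonempty. Put $\rho_t=\rho(1+t/T)\le2\rho$. Call a time $t$

- *full* if $S_t\supseteq[\rho_t,D_t]$ for some radius sequence started at or before $t$;
- *wide* if $S_t$ contains an interval of length $T+2-t$.

In either case $S_t$ is nonempty. Time 1 is full. We show that if $t<T$ is full or wide, then $t+1$ is full or wide.

*Suppose that $t$ is full and $|\alpha_t|\kappa\le1/(2T)$.* Then $\phi_t(\rho_t)\le\rho_t+\rho/T=\rho_{t+1}$, and $\phi_t$ takes the value $D_{t+1}$ on $[\rho_t,D_t]$. By the intermediate value theorem, $t+1$ is full.

*Suppose that $t$ is full and $|\alpha_t|\kappa>1/(2T)$.* The image of $[2\rho,X_m]\subseteq S_t$ under $x\mapsto x-\alpha_tg(x)$ is an interval of length at least
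$$
|\alpha_t|(Y_m-2\rho\kappa)-X_m\ge\frac{Y_m}{4T\kappa}-1=8T-1.
$$
Taking absolute values and removing $[0,\rho)$ leaves an interval of length at least $4T-1$. So $t+1$ is wide.

*Suppose that $t$ is wide.* Remove from its interval the points below $\frac14$. On the rest, which has length at least 2, the map $x\mapsto x-\alpha_tg(x)$ is a translation. If the translate contains 0, then $S_{t+1}\supseteq[\rho,\frac12]$. In that case $t+1$ is full, with a radius sequence that starts at $t+1$. Otherwise, taking absolute values preserves the length. The total loss is then at most $\frac14+\rho<1$, so $t+1$ is wide. ∎

**Proof of Theorem 7.** Take $k=\lceil40\sqrt{\log T}\rceil$, so that $F_k>T$. By Lemma 5, some level-$k$ pattern with base 0 is cleared by no factor of the word of the schedule. Lemma 6 gives a function $f$ and a trajectory with $|x_t|\ge\rho$ for all $t\le T$. By (3) and (P1), $X_m=Y_m\ge K^{-8^k}/4$. Therefore
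$$
f(x_t)\ge\gamma:=\frac{\kappa\rho^2}2=\frac{X_m^3}{2^{12}T^2},\qquad\log\frac1\gamma=O(8^k\log T)=2^{O(\sqrt{\log T})}.
$$
Choose the absolute constant $c_0$ so that $\delta_T\le2\gamma/3$. This proves (b).

For (a), put $\psi(y)=yg(y)-f(y)$. This function is even and nondecreasing in $|y|$. It satisfies $\psi(0)=0$, $\psi(\rho)=\gamma$ and $\psi\le\frac1{16}$. For each $y\in\{0,x_1,\dots,x_T\}$, take a classifier with
$$
e^{(y)}=\tfrac12+\psi(y)-x_1g(y),\qquad d^{(y)}=-g(y),
$$
and identify classifiers with equal pairs. Since $|x_1g(y)|\le\frac18$, these pairs can be realized as in Section 2. The choice $y=0$ shows that the instance is feasible and that $\mathrm{OPT}\le\frac12$.

Writing $x=x_1+\lambda$, we have
$$
e^{(y)}+\lambda d^{(y)}=\tfrac12-\big(f(y)+g(y)(x-y)\big)\ge\tfrac12-f(x).
$$
As $f$ is differentiable, equality holds exactly when its tangents at $x$ and $y$ coincide. So the unique best response to $\lambda=x_t-x_1$ is the classifier with $y=x_t$. By induction, (1) has $\lambda_t=x_t-x_1$ for all $t$.

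Every played classifier thus satisfies $e_t-x_1d_t=\frac12+\psi(x_t)\ge\mathrm{OPT}+\gamma$. Since $|x_1|\le\frac12$, every mixture $q$ of them satisfies
$$
e(q)-\mathrm{OPT}+\tfrac12|d(q)|\ge\gamma.
$$
Hence $\operatorname{gap}(q)\ge2\gamma/3\ge\delta_T$. ∎
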